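# Rounding Diagonally Dominant Matrices to $O(\log\log n)$ Bits for Matrix-Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary iterations run faster when the matrix is stored in low precision, but the usual error bounds demand more bits as the condition number grows. For nonsymmetric diagonally dominant matrices of order $n$, the known condition-free bounds demand about $\log_2 n$ bits. We show that $O(\log\log n)$ significand bits suffice when the rounding directions are chosen jointly. Let $A$ be row diagonally dominant with a nonsingular comparison matrix, and let the unit round-off $u$ be below a small multiple of $\log^{-6}n$. The off-diagonal entries and row excesses can each be rounded up or down, and the diagonal rebuilt from them, so that three quantities are $O(u\log^6 n)$: the forward error, relative to the solution of the comparison system; the relative change in the spectral gap of every Jacobi and Gauss–Seidel iteration for the comparison matrix; and the convergence factor of iterative refinement with a diagonally scaled residual. For M-matrices with nonnegative right-hand sides, the comparison system is the system itself. There, a small forward error requires order $\log\log n$ bits in the worst case, while round-to-nearest and stochastic rounding require order $\log n$. The results concern storage error only and assume an unbounded exponent range.

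**Key words.** Mixed precision, stationary iterations, diagonal dominance, iterative refinement, discrepancy

**MSC codes.** 65F10, 65G50, 15A12, 60J27

## 1. Introduction

A matrix-splitting method solves $Ax=b$ by writing $A=M+N$ and repeating $x_{k+1}=M^{-1}(b-Nx_k)$. Reading the matrix dominates the cost, so it pays to store it in few bits. Lindquist, Appelhans, Jackson and Derlaga [12] keep the off-diagonal part in 16-bit formats and recover accuracy by iterative refinement. Their error bound is useful when the rounding error is small compared with $1-\|M^{-1}N\|_\infty$. Outside that range the method can lose. On a fluid dynamics matrix with $\|M^{-1}N\|_\infty=0.99999985$, half precision more than doubled their Jacobi iteration count. Slowly converging problems are where savings matter most, so we ask how many bits a diagonally dominant matrix really needs.

Part of the answer is classical. If one rounds the off-diagonal entries and the row excesses, and then rebuilds the diagonal, the condition number disappears from the error. However, a factor $n$ takes its place. This factor is real: in a nonsymmetric matrix, rounding errors act as a spurious convection that accumulates across the domain.

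We prove that these errors can be made to cancel, for every sparsity pattern and every condition number, merely by choosing whether each entry is rounded up or down. The factor $n$ drops to $\log^6 n$. One rounding serves all right-hand sides and all Jacobi and Gauss–Seidel splittings. Table 1 shows the resulting precision requirements.

*Table 1. Worst-case significand bits for a small fixed relative error in the $\infty$-norm, for diagonally dominant M-matrices and $b\ge0$.*

| Storage rule | Bits | Source |
|---|---|---|
| Nearest, diagonal unchanged | not bounded in terms of $n$ | can become singular at $n=2$ |
| Nearest, diagonal rebuilt | $\Theta(\log n)$ | [1], Theorem 3.1 |
| Stochastic, diagonal rebuilt | $\Theta(\log n)$ | [1], Theorem 3.1 |
| Best directions, diagonal rebuilt | $\Theta(\log\log n)$ | Theorems 2.1 and 3.1 |

### 1.1. Related Work

Standard analyses of low-precision iterative refinement restrict the product of $u$ and a condition number [3]. The same restriction appears in the recent study of mixed-precision stationary iterations by Yamazaki and Szyld [21].

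The closest earlier results are entrywise perturbation bounds. O'Cinneide [15] showed that relative errors $u$ in the rates of a Markov chain change its stationary distribution by $O(nu)$ entrywise. Alfa, Xue and Ye [1] proved the corresponding bound for inverses of diagonally dominant M-matrices. Dailey, Dopico and Ye [7] treated general signs, and [10] gives a recent account of the storage format. These bounds apply to arbitrary roundings and so cannot exploit cancellation.

Our proof borrows from the theory of directed Laplacians. Scaling by the stationary distribution is standard there [5]. Elimination of nearly independent sets, and the norm formed by summing symmetrized Schur complements, come from Cohen et al. [6] and Peng and Song [16]. The double cover that removes signs is due to Gremban [8].

We choose the rounding directions with a variant of the random walk of Lovett and Meka [14]. The link between subdeterminants and rounding goes back to [13]. Related discrepancy methods have been used to sparsify undirected [17] and Eulerian [11, 18] graphs. Sparsifiers may give the surviving edges long significands; for example, the final rounding in [2] uses a grid of inverse-polynomial spacing. We must instead drive every entry to a short floating-point number, even when far fewer than $n$ entries remain free. The estimates that permit this are Lemmas 2.4–2.8.

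## 2. Theoretical Analysis

Let $A$ be a real $n\times n$ matrix with row excesses $s_i=A_{ii}-\sum_{j\ne i}|A_{ij}|$. Its comparison matrix $\langle A\rangle$ has diagonal entries $A_{ii}$ and off-diagonal entries $-|A_{ij}|$. We call $A$ *diagonally dominant* if all $s_i\ge0$ and $\langle A\rangle$ is nonsingular. Then $\langle A\rangle^{-1}\ge0$. This class contains every strictly row diagonally dominant matrix with positive diagonal.

Consider a binary format with unit round-off $u$ and unbounded exponents. Every $r>0$ has floating-point neighbors $r^-\le r\le r^+\le(1+2u)r^-$, which coincide if $r$ is representable. A *compensated rounding* $\widehat A$ replaces each nonzero $|A_{ij}|$, $i\ne j$, and each nonzero $s_i$ by one of its neighbors. It keeps the signs and sets
$$\widehat A_{ii}=\widehat s_i+\sum_{j\ne i}|\widehat A_{ij}|.$$
Thus $\widehat A$ is determined entirely by low-precision data. All arithmetic below is exact.

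For a set $\mathcal N$ of off-diagonal positions, let $N$ hold the entries of $A$ in those positions, and let $M=A-N$. This covers point and block Jacobi and Gauss–Seidel in any ordering. Put
$$\varrho(A,\mathcal N)=\rho\big(\langle M\rangle^{-1}|N|\big).$$
This is the standard upper bound on the convergence factor $\rho(M^{-1}N)$, and it equals that factor when $A$ is an M-matrix. Finally, write $\nu=2n+1$ and $\Lambda=\log\nu$.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. If $A$ is diagonally dominant and $\epsilon:=C_0u\Lambda^6\le1/2$, then $A$ has a compensated rounding $\widehat A$ satisfying all of the following.*

*(a) For every $b$, with $z=\langle A\rangle^{-1}|b|$ and $\bar z=\frac1n\sum_iz_i$,*
$$|\widehat A^{-1}b-A^{-1}b|_i\le\epsilon\,(z_i+\bar z)\qquad\text{for all }i.$$

*(b) For every set $\mathcal N$ of off-diagonal positions,*
$$\mathrm e^{-\epsilon}\le\frac{1-\varrho(\widehat A,\mathcal N)}{1-\varrho(A,\mathcal N)}\le \mathrm e^{\epsilon}.$$

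*(c) If $A$ is an M-matrix and $\pi_j=\sum_i(A^{-1})_{ij}$, then whenever $(A^{-1})_{ij}>0$,*
$$\left|\log\frac{(\widehat A^{-1})_{ij}}{(A^{-1})_{ij}}\right|\le\epsilon\log\frac{\mathrm e\,\pi_j}{(A^{-1})_{ij}}.$$

For an M-matrix and $b\ge0$, part (a) gives a relative error of at most $2\epsilon$ in the $\infty$-norm. The theorem needs $6\log_2\Lambda+\log_2(1/\epsilon)+O(1)$ significand bits. Section 2.6 shows that the same $\widehat A$ also makes iterative refinement converge.

The proof has three parts. We first build a norm on perturbations that controls the inverse and can be tested by $O(n^2)$ linear functionals. We then show that, on any set of entries, this norm is nearly bounded by the Euclidean norm on a large subspace. Finally, a random walk in such subspaces rounds the entries. Throughout, $C$ denotes absolute constants that do not depend on $C_0$.

### 2.1. Balanced flows

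Let $V=\{1,\dots,n\}\times\{+,-\}$ and $\bar V=V\cup\{0\}$. For each sign $\varsigma$, introduce the following directed edges with rates $r_e$.

- If $i\ne j$ and $A_{ij}\ne0$, an edge of rate $|A_{ij}|$ leaves $(i,\varsigma)$. It goes to $(j,\varsigma)$ if $A_{ij}<0$ and to $(j,-\varsigma)$ otherwise.
- If $s_i>0$, an edge of rate $s_i$ goes from $(i,\varsigma)$ to $0$.
- An edge of rate $1$ goes from $0$ to each $(i,\varsigma)$.

The graph is strongly connected because $\langle A\rangle$ is nonsingular. For $f$ with $f_0=0$, define $(\mathsf Af)_p=\sum_qr_{pq}(f_p-f_q)$ for $p\in V$. Then $\mathsf A$ acts as $\langle A\rangle$ on functions that are even in $\varsigma$, and as $A$ on odd functions.

Let $\pi$ be the stationary vector with $\pi_0=1$. It is even and equals $\mathbf 1^T\langle A\rangle^{-1}$ on each copy of the indices. Put $\Pi=\operatorname{diag}(\pi)$ on $V$ and $w_{pq}=\pi_pr_{pq}$.

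The weights $w$ are *balanced*: at each vertex $p$, the incoming and outgoing weights have the same total $d_p$. We call balanced positive weights on a strongly connected graph a *flow*. Its Laplacian,
$$(Lf)_p=\sum_qw_{pq}(f_p-f_q),$$
has zero row and column sums, and $L^T$ is the Laplacian of the reversed flow. Let $G=(L_{VV})^{-1}$, extended by zero at vertex $0$. In our case $G=\mathsf A^{-1}\Pi^{-1}$, so
$$(A^{-1})_{ij}=\pi_j\big(G_{(i,+)(j,+)}-G_{(i,+)(j,-)}\big),\tag{2.1}$$
and the same formula with a plus sign gives $\langle A\rangle^{-1}$. Whenever all edges from $0$ to $V$ have weight one, the columns of $G$ sum to one. In particular, $0\le G_{pq}\le1$.

A *direction* is a function $\theta$ on the edges for which $w\theta$ is balanced. A dot denotes the derivative at $t=0$ along $w(1+t\theta)$, and we write $X=\dot L$. We use three standard facts.

**Elimination.** The Schur complement $L_S$ onto $S\subseteq\bar V$ is the Laplacian of a flow $w^S$. Eliminating a vertex $c$ adds $w_{pc}w_{cq}/d_c$ to the weight of $(p,q)$, and loops are dropped. Hence $w^S\ge w$ on $S\times S$. Also, the total weight leaving a set of vertices cannot increase under elimination.

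**Extension.** Let $H_Sf$ and $\widetilde H_Sf$ be the extensions of $f$ from $S$ that are annihilated outside $S$ by $L$ and $L^T$, respectively. Both matrices have probability vectors as rows. The vectors $LH_Sf$ and $L^T\widetilde H_Sf$ are $L_Sf$ and $L_S^Tf$ padded with zeros. Moreover,
$$L_S(f|_S)=\widetilde H_S^TLf,\qquad X_S:=\dot L_S=\widetilde H_S^TXH_S.$$

**Forests [4].** Delete the rows and columns $S$ from $L$. The remaining determinant is the total weight of the forests in which every vertex outside $S$ has one outgoing edge and leads to $S$. If such a forest is drawn with probability proportional to its weight, then $p$ leads to $q$ with probability $(H_S)_{pq}$.

Since $w^S_{pq}=\sum_cw_{pc}(H_S)_{cq}$, the forest formula gives the crude bound
$$|\dot w^S_{pq}|\le2\nu\|\theta\|_\infty w^S_{pq}.\tag{2.2}$$

### 2.2. A multilevel norm

Fix sets $\bar V=S_0\supset S_1\supset\dots\supset S_\ell=\{0\}$, and put $U_j=S_j\setminus S_{j+1}$. An index $j$ refers to the Schur complement onto $S_j$. Let $D_j=\operatorname{diag}(d^j_p)$, write $\|f\|_D^2=f^TDf$, and set
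$$\mathcal E_j(f)=f^TL_jf=\tfrac12\sum_{p,q\in S_j}w^j_{pq}(f_p-f_q)^2.$$
By the Cauchy–Schwarz inequality,
$$\|L_jf\|_{D_j^{-1}}^2\le2\mathcal E_j(f)\le4\|f\|_{D_j}^2,\tag{2.3}$$
and the same holds for $L_j^T$. Call a flow *admissible* if
$$\mathcal E_j(f)\ge\tfrac14\|f\|_{D_j}^2\quad\text{for all $j<\ell$ and all $f$ supported on $U_j$}.\tag{2.4}$$

We choose the sets once, using the initial flow. Select each vertex of $S_j\setminus\{0\}$ with probability $1/4$. Then discard each selected $p$ whose edges to and from other selected vertices weigh more than $d_p^j$ in total. By Markov's inequality, each vertex survives with probability at least $1/8$. So we may take $U_j$ to contain at least an eighth of $S_j\setminus\{0\}$, which gives $\ell\le C\Lambda$. The initial flow then satisfies (2.4) with $1/2$ in place of $1/4$.

Define
$$\|f\|_*^2=\sum_{j<\ell}\mathcal E_j(f),\qquad \|X\|_*=\sup_{f,g}\frac{|g^TXf|}{\|g\|_*\|f\|_*},\qquad[\theta]=\max\{\|\theta\|_\infty,\|X\|_*\}.$$
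These depend on the current flow, and they are unchanged when it is reversed.

**Lemma 2.2.**

*(i) If $f_0=0$ and $|g^TLf|\le\beta\|g\|_*$ for all $g$ with $g_0=0$, then $\|f\|_*\le2\ell\beta$.*

*(ii) The logarithmic derivative of $\|f\|_*$ has modulus at most $\ell[\theta]$. So does that of $\mathcal E_j(f)$ when $f$ is supported on $U_j$.*

*(iii) If $\ell[\theta]\le1/8$ and $0\le t\le1$, the direction $\theta/(1+t\theta)$ has size at most $2[\theta]$ at the flow $w(1+t\theta)$.*

*Proof.* For $i\le j$ we have $\mathcal E_i(H_jf)=\mathcal E_j(f)$. For $i>j$ we have $\mathcal E_i(H_jf)=\mathcal E_i(f)$. Hence
$$\sum_j\|H_jf\|_*^2=\sum_j(2j+1)\mathcal E_j(f)\le2\ell\|f\|_*^2,$$
and likewise for $\widetilde H_j$.

Part (i) now follows from $\|f\|_*^2=\sum_j(\widetilde H_jf)^TLf$. Part (ii) follows from $\dot{\mathcal E}_j(f)=(\widetilde H_jf)^TXH_jf$. For its second claim, note that both extensions have squared norm $(j+1)\mathcal E_j(f)$.

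For (iii), the bound on the maximum norm is immediate. As long as the size is at most $2[\theta]$, part (ii) shows that vector norms have changed by a factor of at most $\mathrm e^{1/4}$. Thus $\|X\|_*$ has grown by a factor of at most $\mathrm e^{1/2}<2$, and continuity gives the claim. ∎

Let $\mu(\theta)$ be the least number such that, for all $j<\ell$ and all $f$,
$$\sum_{p\in U_j}\frac{(X_jf)_p^2+(X_j^Tf)_p^2}{d^j_p}\le\mu(\theta)^2\mathcal E_j(f).$$

**Lemma 2.3.** *For an admissible flow, $\|X\|_*\le C\mu(\theta)$.*

*Proof.* Work on $S_j$. Let $f^\circ=f-H_{j+1}f$ and $g^\circ=g-\widetilde H_{j+1}g$, which are supported on $U_j$. By (2.3) and (2.4),
$$\tfrac14\|f^\circ\|_{D_j}^2\le\mathcal E_j(f^\circ)=(f^\circ)^TL_jf\le\|f^\circ\|_{D_j}\sqrt{2\mathcal E_j(f)}.$$
So $\|f^\circ\|_{D_j}^2$ and $\mathcal E_j(f-f^\circ)$ are at most $C\mathcal E_j(f)$, and similarly for $g$. Since $g^TX_{j+1}f=(g-g^\circ)^TX_j(f-f^\circ)$,
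$$|g^TX_jf-g^TX_{j+1}f|=|(g^\circ)^TX_j(f-f^\circ)+g^TX_jf^\circ|\le C\mu(\theta)\sqrt{\mathcal E_j(f)\mathcal E_j(g)}.$$
Sum over $j$ and use $X_\ell=0$. ∎

### 2.3. Entrywise sensitivity

The next lemma turns the norm bound into relative bounds for small entries. Its use of logarithms follows the classical estimates of Nash and Moser. For positive functions $g,h$, define
$$J_i=\sum_{p,q\in S_i}w^i_{pq}\Big[g_p\big(\sqrt{h_p}-\sqrt{h_q}\big)^2+h_q\big(\sqrt{g_p}-\sqrt{g_q}\big)^2\Big].$$

**Lemma 2.4.** *We have $|g^TXh|\le C[\theta]\sum_{i<\ell}J_i$, and*
$$J_i\le2g^TL_ih+\sum_{c\in S_i}\log\frac{h_c}{g_c}\,\big[g_c(L_ih)_c-h_c(L_i^Tg)_c\big].\tag{2.5}$$

*Proof.* For a pair $(p,q)$, put $\alpha=\sqrt{h_p/h_q}$ and $\beta=\sqrt{g_q/g_p}$. The bracket in $J_i$ equals $g_ph_q[(\alpha-1)^2+(\beta-1)^2]$. Balance gives $\sum w_{pq}\theta_{pq}(g_qh_q-g_ph_p)=0$, so
$$g^TXh=\sum w_{pq}\theta_{pq}\,g_ph_q\Big[\frac{\alpha^2+\beta^2}2-1\Big].\tag{2.6}$$

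Consider the complex function $f=\sqrt{gh}\,\exp\big(\frac{\mathrm i}2\log\frac gh\big)$. It satisfies $\bar f_pf_q=g_ph_q\,\alpha\beta\,\mathrm e^{\mathrm i\log(\alpha\beta)}$. Therefore
$$g^TXh+\operatorname{Im}(\bar f^{\,T}Xf)=\sum w_{pq}\theta_{pq}\,g_ph_q\Big[\frac{\alpha^2+\beta^2}2-1-\alpha\beta\sin\log(\alpha\beta)\Big],$$
$$|f_p-f_q|^2=g_ph_q\big[\alpha^2+\beta^2-2\alpha\beta\cos\log(\alpha\beta)\big].$$
Both brackets vanish together with their gradients at $(1,1)$, and both are $O(1+\alpha^2+\beta^2)$ for $\alpha,\beta>0$. So both are bounded in modulus by $C[(\alpha-1)^2+(\beta-1)^2]$.

The first display is thus at most $C\|\theta\|_\infty J_0$ in modulus. The second shows that
$$|\operatorname{Im}(\bar f^{\,T}Xf)|\le\|X\|_*\big(\|\operatorname{Re}f\|_*^2+\|\operatorname{Im}f\|_*^2\big)\le C\|X\|_*\sum_iJ_i.$$
This proves the first claim.

For the second, use $(\alpha-1)^2\le\alpha^2-1-\log\alpha^2$, the same inequality for $\beta$, and (2.6) with $w^i$ in place of $w\theta$. This gives
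$$J_i\le2g^TL_ih+\sum w^i_{pq}\,g_ph_q\Big[\log\frac{h_q}{g_q}-\log\frac{h_p}{g_p}\Big].$$
Collecting the coefficient of each $\log(h_c/g_c)$ gives (2.5). ∎

**Lemma 2.5.** *If all entries of $G$ are at most one and $G_{pq}>0$, then*
$$|\dot G_{pq}|\le C\Lambda[\theta]\,G_{pq}\log(\mathrm e/G_{pq}).$$

*Proof.* Put $\eta=G_{pq}$, $h_c=\eta+G_{cq}$ and $g_c=\eta+G_{pc}$. Then $g^TXh=-\dot G_{pq}$, $Lh=\mathbf 1_q-\mathbf 1_0$ and $L^Tg=\mathbf 1_p-\mathbf 1_0$.

It follows that $L_ih=\kappa-\mathbf 1_0$, where $\kappa$ is row $q$ of $\widetilde H_i$. Since $L^Tg\ge0$ outside $S_i$, the maximum principle gives $\kappa^Tg=(\widetilde H_ig)_q\le g_q=2\eta$. In the same way, $L_i^Tg=\kappa'-\mathbf 1_0$ with $\kappa'\ge0$ and $\kappa'^Th\le2\eta$.

In (2.5) the term $c=0$ vanishes, and $|\log(h_c/g_c)|\le\log(1+1/\eta)$. So $J_i\le2\eta+4\eta\log(1+1/\eta)$, and Lemma 2.4 applies. ∎

**Lemma 2.6.** *For an admissible flow, there are at most $3\nu^2$ linear functionals $\lambda$ such that every direction satisfies*
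$$C^{-1}[\theta]\le\max_\lambda|\lambda(\theta)|\le C\Lambda^2[\theta].$$

*Proof.* Fix $p\in U_j$ and write $d=d_p^j$. Join $q,q'\in S_j$ if $w^j_{qq'}+w^j_{q'q}\ge\nu^4d$. The vertex $p$ is isolated in this graph. For any other connected component $K$, the weight $\partial K$ leaving $K$ is at most $\nu^6d$.

Let $\omega_K=\sum_{q\in K}w^j_{pq}$, and call $K$ *significant* if $\omega_K\ge\nu^{-3}d$. Our family consists of:

- the functionals $\lambda_{p,K}=\dot\omega_K/\omega_K$ for significant $K$;
- their analogues for the reversed flow;
- the coordinates $\theta_e$.

*Upper bound.* Put $\eta=\nu^{-9}$, $h=\eta+H_j\mathbf 1_K$ and $g=\eta+\widetilde H_j\mathbf 1_p$. Then $g^TXh=-\dot\omega_K$, and both $\eta\,\partial K$ and $\eta d$ are at most $\omega_K$.

For $i\le j$, the vectors $L_ih$ and $L_i^Tg$ are $L_j\mathbf 1_K$ and $L_j^T\mathbf 1_p$ padded with zeros. Hence $g^TL_ih=-\omega_K$, and
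$$\sum_cg_c|(L_ih)_c|=\omega_K+2\eta\,\partial K,\qquad\sum_ch_c|(L_i^Tg)_c|=\omega_K+2\eta d.$$
So (2.5) gives $J_i\le C\Lambda\omega_K$. For $i>j$ we have $g=\eta$ on $S_i$, so $J_i\le2\eta\,\partial K\le2\omega_K$ directly. Lemma 2.4 now gives $|\lambda_{p,K}|\le C\Lambda^2[\theta]$.

*Lower bound.* Let $\lambda^*=\max_\lambda|\lambda(\theta)|$ and $R_p=\sum_qw^j_{pq}(f_p-f_q)^2$. We split
$$(X_jf)_p=\sum_q\dot w^j_{pq}(f_p-f_q)$$
by components. The insignificant components carry weight at most $\nu^{-2}d$. By (2.2), they contribute at most $2\lambda^*\sqrt{dR_p}$.

On a significant component, write $\dot w^j_{pq}=\lambda_{p,K}w^j_{pq}+\zeta_q$. The first terms contribute at most $\lambda^*\sqrt{dR_p}$ in total. The remainders satisfy $\sum_{q\in K}\zeta_q=0$ and, by (2.2), $|\zeta_q|\le4\nu\lambda^*w^j_{pq}$. Any two vertices of $K$ are linked by fewer than $\nu$ joined pairs, so the oscillation of $f$ on $K$ is at most $\sqrt{2\mathcal E_j(f)/(\nu^3d)}$. Therefore
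$$(X_jf)_p^2/d\le C(\lambda^*)^2\big(R_p+\mathcal E_j(f)/\nu\big).$$
Sum over $p$, and repeat for the reversed flow. This gives $\mu(\theta)\le C\lambda^*$, and Lemma 2.3 finishes the proof. ∎

### 2.4. Perturbing a prescribed set of entries

Let $F$ be any set of $k\ge1$ edges. Extend $y\in\mathbb R^F$ by zero to the other edges. There is a unique $\psi$ with $\psi_0=0$ for which
$$\theta_{pq}=\psi_p+y_{pq}\tag{2.7}$$
is a direction. Indeed, balance means $L^T\psi=-\sum_{(p,q)\in F}y_{pq}w_{pq}(\mathbf 1_p-\mathbf 1_q)$. So
$$\psi=-\Gamma^Ty,\qquad\Gamma_{(p,q),c}=w_{pq}(G_{pc}-G_{qc}).$$
Here $y$ is a relative change of the rates in $F$, and $\psi$ is the resulting relative change of $\pi$.

**Lemma 2.7.** *For any flow, there is a subspace $Y_0\subseteq\mathbb R^F$ of codimension at most $k/16$ on which $\|\psi\|_\infty\le C\|y\|_2$.*

*Proof.* We first show that every $m\times m$ minor of $\Gamma$ has modulus at most $8^m$. Take rows $F'$ and columns $T\subseteq V$. Eliminate every vertex except $0$, the vertices of $T$, and the endpoints of $F'$. This preserves the relevant entries of $G$ and does not decrease the weights in $F'$. So we may assume $|V|\le3m$.

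Form $L'$ from $L_{VV}$ by replacing the rows in $T$ with the rows $w_{pq}(\mathbf 1_p-\mathbf 1_q)^T$ for $(p,q)\in F'$. Outside $T$, the rows of $L'G$ are those of the identity. So the minor equals $\pm\det L'/\det L_{VV}$.

Expand every other row of $L'$ as a sum over outgoing edges. Each nonzero term of $\det L'$ is, up to sign, the weight of a spanning tree of the underlying undirected multigraph. No tree occurs twice. By the matrix-tree theorem,
$$|\det L'|\le\det(L+L^T)_{VV}\le2^{|V|}\det L_{VV}.$$
The last step is the Ostrowski–Taussky inequality [9, §7.8]: $\det B\ge\det\frac{B+B^T}2$ whenever $B+B^T$ is positive definite. This proves the bound on the minors.

Now let $m=\lceil k/16\rceil$. If $\Gamma$ has rank below $m$, take $Y_0=\ker\Gamma^T$. Otherwise choose $m$ columns greedily, each as far as possible from the span of its predecessors. The distances $\delta_1\ge\dots\ge\delta_m$ satisfy
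$$\delta_m^{2m}\le\prod_i\delta_i^2\le\binom km64^m$$
by the Cauchy–Binet formula. So $\delta_m^2\le64\mathrm ek/m\le C$. Take $Y_0$ to be the orthogonal complement of the first $m-1$ chosen columns. ∎

**Lemma 2.8.** *For an admissible flow, there is a subspace $Y\subseteq Y_0$ of codimension at most $k/8$ in $\mathbb R^F$ on which $[\theta]\le C\sqrt\Lambda\,\|y\|_2$.*

*Proof.* Fix $j<\ell$ and write $D=D_j$. Attach a new terminal $c'$ to each $c\in S_j$ by edges $(c,c')$ and $(c',c)$ of weight $d^j_c$. Put $\psi_{c'}=\psi_c$, and give both new edges the value $\theta=\psi_c$. We obtain a larger flow with a direction of the form (2.7).

Let $P_{pq}$ be the probability that the random walk from $p$ first reaches the terminals at $q'$. Put $\Phi_p=\sum_q\dot P_{pq}^2/P_{pq}$. Let $\Phi$ be the largest of these numbers and their analogues for the reversed flow.

*Step 1: $\Phi$ controls $X_j$.* On $S_j$ we have $(L_j+D)P=D$. The weights of the new edges have derivative $\Psi D$, where $\Psi=\operatorname{diag}(\psi)$. Differentiating, and using $D(I-P)=L_jP$, gives
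$$(L_j+D)\dot P=-(X_j-\Psi L_j)P.$$
Given $f$, let $v=f+D^{-1}L_jf$, so that $Pv=f$. The rows of $\dot P$ sum to zero, so Cauchy–Schwarz gives
$$(\dot Pv)_p^2\le\Phi\Big(\sum_qP_{pq}v_q^2-f_p^2\Big).$$
Since $\mathbf 1^TDP=\mathbf 1^TD$, summing and using (2.3) yields
$$\|\dot Pv\|_D^2\le\Phi\big(\|v\|_D^2-\|f\|_D^2\big)\le4\Phi\,\mathcal E_j(f).$$
Another use of (2.3) gives
$$\|X_jf\|_{D^{-1}}\le\big(6\sqrt\Phi+\sqrt2\|\psi\|_\infty\big)\sqrt{\mathcal E_j(f)}.\tag{2.8}$$
The same argument on the reversed flow bounds $X_j^T$.

*Step 2: two variances control $\Phi$.* Let $W$ be the set of endpoints of $F$, so $|W|\le2k$. Eliminate all nonterminal vertices outside $W$, keeping the edges of $F$ separate from any parallel edges that arise. When $c\notin W$ is eliminated, the new weight $w_{pc}w_{cq}/d_c$ has logarithmic derivative $\psi_p+\psi_c-\psi_c=\psi_p$. So the reduced flow again has a direction of the form (2.7).

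Let $\mathcal F^+$ be its weighted random forest rooted at the terminals. Let $\mathcal F^-$ be the corresponding forest for the reversed flow. Put
$$Z^\pm=\sum_{e\in\mathcal F^\pm}\theta_e,\qquad Q_j(y)=\operatorname{Var}Z^++\operatorname{Var}Z^-.$$
For $p\in W$, the derivative $\dot P_{pq}$ is the covariance of $Z^+$ with the indicator that $p$ leads to $q'$. These events partition the probability space, so $\Phi_p\le\operatorname{Var}Z^+$. The reversed analogue is at most $\operatorname{Var}Z^-$.

For $p\notin W$, postpone the elimination of $p$ until last. Its row of $P$ is then an average of rows at $W$ and of constant rows at the terminals. The averaging weights have logarithmic derivatives $0$ for the forward flow and $\psi_c-\psi_p$ for the reversed flow. Convexity of $(\alpha,\beta)\mapsto\alpha^2/\beta$, together with $\sum_q\dot P_{cq}=0$, now gives
$$\Phi\le Q_j(y)+4\|\psi\|_\infty^2.\tag{2.9}$$

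*Step 3: the variances have small trace.* Every vertex of $W$ has exactly one outgoing edge in $\mathcal F^+$. Hence
$$Z^+=\sum_{p\in W}\psi_p+\sum_{e\in\mathcal F^+\cap F}y_e.$$
The first sum is deterministic. So the quadratic form $\operatorname{Var}Z^+$ has trace at most $k$.

Multiply the reduced weights by $1+t\theta$. They remain balanced, so both forest models have the same total weight $\Delta(t)$, namely the determinant of the $W\times W$ block of the Laplacian. Differentiating twice gives
$$(\log\Delta)''(0)=\operatorname{Var}Z^\pm-\mathbb E\sum_{e\in\mathcal F^\pm}\theta_e^2$$
for either sign. Consequently
$$\operatorname{Var}Z^-\le\operatorname{Var}Z^++\mathbb E\sum_{e\in\mathcal F^-}\theta_e^2.$$
The last sum has at most $2k$ terms. By Lemma 2.7, each is the square of a functional of norm at most $C$ on $Y_0$. Thus $Q_j$ has trace at most $Ck$ on $Y_0$.

Finally, $Q=\sum_jQ_j$ has trace at most $Ck\Lambda$ on $Y_0$. Remove the eigenvectors of its $\lfloor k/16\rfloor$ largest eigenvalues. On the remaining subspace $Y$ we have $Q(y)\le C\Lambda\|y\|_2^2$. Then (2.8) and (2.9) give $\mu(\theta)\le C\sqrt\Lambda\|y\|_2$, and Lemma 2.3 applies. ∎

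### 2.5. Choosing the rounding directions

We move each rate within the interval $[r_e^-,r_e^+]$ determined by its original value. The two edges exchanged by the sign flip form a *pair* and will always have equal rates. An edge is *free* if its rate lies strictly inside its interval. Edges leaving $0$ are never free.

Let $F$ be the set of free edges. For $\theta$ as in (2.7), the flow $w(1+\theta)$ corresponds exactly to
$$\pi'_p=\pi_p(1+\psi_p),\qquad r'_{pq}=r_{pq}\Big(1+\frac{y_{pq}}{1+\psi_p}\Big).\tag{2.10}$$
In particular, rates outside $F$ do not move, even at higher order in $y$.

**Lemma 2.9.** *Suppose that the current flow is admissible, that $k\ge1$ edges are free, and that $u\sqrt\Lambda$ is below a small absolute constant. Then there is a flip-invariant $y$ for which the rates (2.10) stay in their intervals, at most $3k/4$ edges remain free, and*
$$\|\psi\|_\infty\le Cu\sqrt\Lambda,\qquad[\theta]\le Cu\Lambda^3.$$

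*Proof.* While $\|\psi\|_\infty<1$, the interval constraints are the linear inequalities
$$\alpha_e(1+\psi_p)\le y_e\le\beta_e(1+\psi_p),\qquad e=(p,q)\in F,$$
where $-2u\le\alpha_e<0<\beta_e\le2u$. A flip-invariant $y$ has an even $\psi$, so both edges of a pair impose the same constraints. Call a pair *tight* if one of its constraints is an equality.

Put $\gamma=u/\sqrt\Lambda$ and start at $y=0$. Repeat the following step until at least $k/8$ pairs are tight or $\|\psi\|_\infty>1/4$.

1. Let $Y'$ consist of the flip-invariant vectors in $Y$ that are parallel to all tight constraints. Its dimension is at least $k/2-k/8-k/8=k/4$.
2. Choose $v$ uniformly from an orthonormal basis of $Y'$.
3. Take the largest $\gamma'\le\gamma$ for which both $y\pm\gamma'v$ are feasible, and move to either point with probability $1/2$.

One step changes $\psi$ by at most $C\gamma\le1/4$. So $\|\psi\|_\infty\le1/2$ and $|y_e|\le3u$ throughout.

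Consider the potential $\|y\|_2^2/\gamma^2+2\cdot\#\{\text{tight pairs}\}$, which is at most $10k\Lambda$. Each step raises it by at least one in expectation. If $\gamma'=\gamma$, the first term does so. Otherwise a new pair becomes tight with probability at least $1/2$. Hence the walk stops within $40k\Lambda$ steps with probability at least $3/4$.

Let $\lambda$ be a functional of norm at most one on $Y$. In one step, the conditional expectation of $\exp(\pm\lambda(y)/\gamma)$ grows by a factor of at most
$$\mathbb E_v\cosh\lambda(v)\le1+\mathbb E_v\lambda(v)^2\le1+4/k.$$
At the stopping time truncated at $40k\Lambda$, Markov's inequality therefore gives
$$\mathbb P\big(|\lambda(y)|>170\Lambda\gamma\big)\le2\nu^{-10}.$$

Apply this, after normalization, to the functionals $\psi_c$ and to those of Lemma 2.6. There are at most $4\nu^2$ in all. By Lemmas 2.6–2.8, their norms on $Y$ are at most $C$ and $C\Lambda^{5/2}$, respectively. With probability at least $1/2$, the walk has stopped and all these bounds hold.

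Since $\Lambda\gamma=u\sqrt\Lambda$, we obtain the two stated estimates. In particular $\|\psi\|_\infty<1/4$, so the walk stopped because at least $k/8$ pairs were tight. ∎

*Proof of Theorem 2.1.* Apply Lemma 2.9 repeatedly. After at most $C\Lambda$ applications no edge is free, and the rates define a compensated rounding $\widehat A$.

Join successive flows by straight segments. By Lemma 2.2(iii), the resulting path has length
$$\sigma:=\int[\theta]\,dt\le Cu\Lambda^4.$$
For large $C_0$ we have $\mathrm e^{2\ell\sigma}\le2$. By Lemma 2.2(ii), both sides of (2.4) change by a factor of at most $\mathrm e^{\ell\sigma}$ along any initial part of the path; here we use $d^j_p=\mathcal E_j(\mathbf 1_p)$. So, inductively, every flow on the path is admissible, and each application of Lemma 2.9 is justified. We also have
$$|\log(\widehat w_e/w_e)|\le\sigma,\qquad|\log(\widehat\pi_p/\pi_p)|\le Cu\Lambda^{3/2}.\tag{2.11}$$

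The edges leaving $0$ keep weight one, so Lemma 2.5 applies along the whole path. Zero entries of $G$ stay zero. For the other entries, integration gives
$$\mathrm e^{-\delta}\le\frac{\log(\mathrm e/\widehat G_{pq})}{\log(\mathrm e/G_{pq})}\le \mathrm e^{\delta},\qquad\delta=Cu\Lambda^5.\tag{2.12}$$

*Part (c).* For an M-matrix, no edge joins the two copies of the indices. So (c) follows from (2.1), (2.11) and (2.12).

*Part (a).* For $0<\eta\le1$ we have $\eta\log(\mathrm e/\eta)\le(1+\Lambda)(\eta+1/\nu)$. Lemma 2.5 thus bounds the derivative of $\log(G_{pq}+1/\nu)$ by $C\Lambda^2[\theta]$. Hence $|\widehat G_{pq}-G_{pq}|\le Cu\Lambda^6(G_{pq}+1/\nu)$. With (2.1) and (2.11), this gives
$$|\widehat A^{-1}-A^{-1}|_{ij}\le Cu\Lambda^6\big((\langle A\rangle^{-1})_{ij}+\pi_j/n\big).$$
Multiply by $|b_j|$ and sum, using $\sum_j\pi_j|b_j|=n\bar z$.

*Part (b).* Let $B$ be the matrix of weights $w_{pq}$ on the edges that come from $\mathcal N$, and put $\tau=\rho(GB)$. The nonnegative matrix $GB$ commutes with the sign flip, so $\tau=\rho(\langle A\rangle^{-1}|N|)$. The regular splitting theorem [20] gives
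$$1-\varrho(A,\mathcal N)=\frac1{1+\tau}.$$

We first bound the sum $\Sigma$ of the entries of $B$. The product $G_{cp}w_{pq}$ is the expected number of traversals of $(p,q)$ by the chain started at $c$ and stopped at $0$. By the Markov property at the first traversal, it is at most $1+G_{qp}w_{pq}$. For an edge in $B$, we have $G_{qp}w_{pq}\le(GB)_{qq}\le\tau$. Summing over $c$ gives $w_{pq}\le\nu(1+\tau)$, so $\Sigma\le\nu^3(1+\tau)$.

Next, (2.12) implies $\widehat G_{pq}\le \mathrm e^\delta G_{pq}^{1-\delta}$. For $\tau'>\tau$, choose $v>0$ with $GBv\le\tau'v$. Hölder's inequality gives
$$\sum_{q,c}G_{pq}^{1-\delta}B_{qc}v_c^{1-\delta}\le(\tau'v_p)^{1-\delta}\Sigma^\delta.$$
Use $v^{1-\delta}$ as a test vector for $\widehat G\widehat B$, and let $\tau'\downarrow\tau$. Then
$$\widehat\tau\le \mathrm e^{\delta+\sigma}\nu^{3\delta}\tau^{1-\delta}(1+\tau)^\delta\le \mathrm e^{\delta+\sigma}\nu^{3\delta}(\tau+\delta).$$
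So $1+\widehat\tau\le\exp(Cu\Lambda^6)(1+\tau)$. Exchanging the roles of the two flows gives the reverse inequality. ∎

If only the stationary distribution matters, fewer logarithms are needed.

**Corollary 2.10.** *Suppose $u\Lambda^{3/2}$ is below a small absolute constant. In any irreducible continuous-time Markov chain on $n$ states, each transition rate can be rounded to one of its neighbors so that every stationary probability changes by a relative amount of at most $Cu\Lambda^{3/2}$.*

*Proof.* Take any state as vertex $0$ and use the stationary flow of the chain. Run the walk of Lemma 2.9 on single edges instead of pairs, in the subspace $Y_0$, testing only the functionals $\psi_c$. This uses only Lemma 2.7, which holds for every flow. Each of the $C\Lambda$ stages changes $\log\pi$ by at most $Cu\sqrt\Lambda$. Normalizing $\pi$ at most doubles the total. ∎

### 2.6. Iterative refinement

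The rounded matrix is also a good inner solver, provided that each residual is rescaled once. Let $\Omega=\operatorname{diag}(\pi_i/\widehat\pi_i)$, which is kept in working precision and used only at restarts. By (2.11), $\|\Omega-I\|_\infty\le Cu\Lambda^{3/2}$. Consider
$$x_0=0,\qquad x_{m+1}=x_m+\widehat A^{-1}\Omega(b-Ax_m).$$
Here $\widehat A^{-1}$ stands for an inner splitting iteration run to convergence. Its rate is governed by Theorem 2.1(b).

**Theorem 2.11.** *Under the hypotheses of Theorem 2.1, and for the rounding constructed in its proof, $\rho(I-\widehat A^{-1}\Omega A)\le\epsilon$. Moreover,*
$$\|x_m-A^{-1}b\|_\infty\le Cn\Lambda\,\epsilon^m\,\|\langle A\rangle^{-1}|b|\|_\infty.$$

*Proof.* Lift $A^{-1}b-x_m$ to an odd function $f^{(m)}$ that vanishes at $0$. Since $L_{VV}=\Pi\mathsf A$ and $\widehat L_{VV}=\widehat\Pi\widehat{\mathsf A}$, we have
$$\widehat Lf^{(m+1)}=(\widehat L-L)f^{(m)}\quad\text{on }V.$$
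Along the path, the norms $\|\cdot\|_*$ agree to within a factor $\mathrm e^{\ell\sigma}\le\sqrt2$. Integrating $X$ therefore gives $\|\widehat L-L\|_*\le2\sigma$ in the final norm. By Lemma 2.2(i),
$$\|f^{(m+1)}\|_*\le4\ell\sigma\|f^{(m)}\|_*\le\epsilon\|f^{(m)}\|_*.$$
This holds for every initial error, which proves the bound on the spectral radius.

The edges leaving $0$ have weight one, so $\|g\|_\infty\le\sqrt2\|g\|_*$ whenever $g_0=0$. The restriction of $Lf^{(0)}$ to $V$ has $1$-norm $2\sum_j\pi_j|b_j|=2n\bar z$. Lemma 2.2(i) then gives $\|f^{(0)}\|_*\le C\ell n\bar z$, and the error bound follows. ∎

## 3. Worst-Case Examples

We now show that the doubly logarithmic order is necessary for Theorem 2.1(a), and that the usual rounding rules do not attain it. Say that $\widehat A$ *fails* if some $b\ge0$ satisfies
$$\|\widehat A^{-1}b-A^{-1}b\|_\infty>\tfrac15\|A^{-1}b\|_\infty.$$

**Theorem 3.1.** *Let $u\le1/2$. In each case below there is a diagonally dominant M-matrix of order $n$ with the stated property.*

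*(a) If $n=2^{m+1}-1$ with $m\ge1024/u^2$, every compensated rounding fails. This remains true if the nonzero magnitudes $|A_{ij}|$ and $s_i$ may be replaced by arbitrary positive floating-point numbers.*

*(b) If $n\ge20/u$, compensated rounding to nearest fails.*

*(c) If $n=\lceil u^{-2}\rceil$ and $u$ is small enough, independent compensated stochastic rounding fails with probability at least a positive absolute constant.*

*Proof.* (a) Take a binary tree of depth $m$. Each internal vertex has $s_i=0$ and rates $1$ and $1+u/2$ to its two children. Each leaf has $s_i=1$. If $b$ is the indicator of a nonempty set $T$ of leaves, then $x_i$ is the probability that the walk from $i$ ends in $T$, and $\|x\|_\infty=1$.

The ratio of two positive floating-point numbers is either at most $1$ or at least $1+u$. So at every internal vertex, storage raises the probability of one child by at least $u/16$. Call this child *favored*.

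Along a path from the root, let $Z$ be the sum of the indicators of choosing the favored child, each minus its exact probability. For the exact walk, $Z$ is a martingale sum of variance at most $m/4$. For the perturbed walk, $Z$ is at least $um/16$ plus such a sum. Let $T=\{Z\ge um/32\}$. By Chebyshev's inequality, $T$ has exact probability at most $1/4$ and perturbed probability at least $3/4$.

If $\widehat A$ did not fail, then $\widehat x_i=1/\widehat s_i\ge4/5$ on $T$. This would give $\widehat x_{\rm root}\ge3/5$, while $x_{\rm root}\le1/4$, a contradiction.

(b) Take a path with leftward rates $1$ and rightward rates $r=1+u/2$, where $s_1=1$ and $s_n=r$ are the exit rates. For $b=r\mathbf 1_n$,
$$x_i=\frac{1-r^{-i}}{1-r^{-(n+1)}},\qquad\widehat x_i=\frac{ri}{n+1}.$$
At $i=\lfloor(n+1)/2\rfloor$, the first exceeds $0.98$ and the second is at most $0.625$.

(c) Take the same path with all rates equal to $1+u$, and let $b=(1+u)\mathbf 1_n$. Then $x_i=i/(n+1)$. Each rate is rounded to $1$ or $1+2u$ with equal probability, which produces Sinai's random environment [19]. The sequence $\log(\widehat x_{i+1}-\widehat x_i)$ has independent increments, equal to $0$ or $\pm\log(1+2u)$ with probabilities $1/2,1/4,1/4$.

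By Donsker's theorem, as $u\to0$, the entry $\widehat x_{\lfloor n/2\rfloor}$ converges in distribution to
$$\int_0^{1/2}\mathrm e^{\sqrt2\,\mathsf B_t}dt\Big/\int_0^1\mathrm e^{\sqrt2\,\mathsf B_t}dt,$$
where $\mathsf B$ is a Brownian motion. This ratio exceeds $3/4$ with positive probability. ∎

## 4. Conclusions

Storing a nonsymmetric diagonally dominant matrix requires a precision that is independent of its condition number and grows only like $\log\log n$. With well-chosen rounding directions, one low-precision copy gives accurate solutions, preserves the Jacobi and Gauss–Seidel rates of the comparison matrix, and supports iterative refinement. For a small fixed forward error on M-matrices, the number of significand bits lies between $\frac12\log_2\log n-O(1)$ and $6\log_2\log n+O(1)$.

These are asymptotic results about storage. The constants are too large to certify half precision at practical sizes. Our procedure for finding the rounding uses dense factorizations and costs more than solving the system. A nearly linear-time procedure and the correct power of $\log n$ remain open. We also have not treated matrices that are only block diagonally dominant, such as those that can arise from systems of conservation laws.
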